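# The Limits of Learning Rate Adaptation for Adam: A Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-alignment methods take their direction from a base optimizer and learn only a scalar learning rate. Jiang, Kavis and Mokhtari prove an $\tilde O(\epsilon^{-4})$ complexity for one such method on top of normalized SGD with momentum, and apply it to Adam without a guarantee. We show how far any such guarantee can extend to Adam with fixed $\beta_1,\beta_2$. There is a critical dimension, of the order of Adam's memory length. Up to it, an alignment rule finds stationary points of every smooth problem with bounded variance. Beyond it, no nonnegative learning rate rule does. The critical dimension is exactly $\lfloor 1/(1-\beta_2)\rfloor$ for RMSProp and for $\beta_1=\beta_2$, provided $\beta_2\ge1/2$. For Adam's default parameters it lies between 1000 and 1009.

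The optimal rate is lost much earlier. For $\beta_1\le\beta_2$ and $d\ge3$, every nonnegative rule needs $\Omega(\epsilon^{-2d})$ iterations. For $\beta_1=\beta_2$, the complexity is $\exp(\Theta(\log^2(1/\epsilon)))$ from dimension three up to the critical one. In contrast, allowing negative learning rates gives polynomial complexity in every fixed dimension.

## 1 Introduction

A stochastic optimizer makes two decisions per iteration: a direction and a learning rate. Many tuning-free methods leave the first to a base optimizer and learn the second. GALA, introduced by Jiang, Kavis and Mokhtari [JKM25], measures how well the proposed direction is aligned with a fresh gradient. An online learner turns this signal into a learning rate, which is clipped to $[0,\eta^{\max}]$.

With normalized SGD with momentum as its base, GALA reaches gradient norm $\epsilon$ in $\tilde O(\epsilon^{-4})$ iterations. Its authors also run it on Adam [KB15] with $\beta_1=0.9$ and $\beta_2=0.999$, and they note that their theory covers only one base optimizer.

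There is reason to hope for an extension. Adam's direction is biased on average, but an alignment rule can accept good directions and reject bad ones. In one dimension, a learning rate can even cancel Adam's denominator. What remains is SGD with momentum, which has complexity $O(\epsilon^{-4})$ [LGY20]. One-dimensional counterexamples to Adam therefore leave three questions open.

1. **Convergence:** Can some learning rate rule make Adam converge with fixed $\beta_1,\beta_2$?
2. **Rate:** If so, can it keep the $\epsilon^{-4}$ complexity?
3. **Clipping:** Does it matter that the learning rate is kept nonnegative?

**Our contributions:** Write $n_i=1/(1-\beta_i)$ for Adam's two memory lengths, and let $n=\max\{n_1,n_2\}$. Assume $n\ge2$ in this summary.

1. For $d>n_1+n_2-1$, we construct a smooth convex problem on which every Adam step points uphill, on every sample path. No nonnegative learning rates make progress, even if they are chosen in hindsight. For $\beta_1=\beta_2$, the condition $d>n$ suffices.
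2. For $d\le n$, an alignment rule finds an $\epsilon$-stationary point of every problem in $\exp(O(\log^2(1/\epsilon)))$ iterations. This determines the critical dimension within a factor of two in general, and much more precisely for the parameters in Table 1.
3. For $d\ge3$ and $\beta_1\le\beta_2$, every nonnegative rule needs $\Omega(\epsilon^{-2d})$ iterations. For $\beta_1=\beta_2$, it needs $\exp(\Omega(\log^2(1/\epsilon)))$, which matches the upper bound.
4. If learning rates may be negative and $\beta_1,\beta_2>0$, the same rule needs only $\epsilon^{-O(1)}$ iterations in every fixed dimension.

| $(\beta_1,\beta_2)$ | Some nonnegative rule converges | None converges |
|---|---|---|
| $(0.9,\ 0.999)$ | $d\le1000$ | $d\ge1010$ |
| $(0.9,\ 0.95)$ | $d\le20$ | $d\ge30$ |
| $(0.95,\ 0.95)$ | $d\le20$ | $d\ge21$ |
| $(0,\ 0.99)$, RMSProp | $d\le100$ | $d\ge101$ |

*Table 1: Worst-case behavior of Adam under the best learning rate rule.*

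### 1.1 Related work

**Non-convergence of Adam.** Reddi, Kale and Kumar [RKK18] showed that rare large gradients can make Adam drift the wrong way. Our rate lower bounds also use rare gradients. Later work gives unconstrained strongly convex examples [WK22] and covers all moment parameters [HM26]. Other papers map convergent and divergent parameter regions [ZLC+26] and relate the bias to asymmetric noise [DDJW25]. All of these results concern predetermined learning rates.

Convergence can be restored by letting $\beta_2$ depend on the horizon [DBBU22]. AdaShift [ZZL+19] instead changes the update to decorrelate its numerator and denominator. We keep the update and both parameters fixed.

**Lower bounds for adaptive learning rates.** The closest result is due to Karimireddy et al. [KRSJ19], who trap signSGD on a line for every sequence of step sizes. We borrow their idea of a linear quantity that the method cannot decrease. Related obstructions are known for Muon on nonsmooth functions [PKC+26]. Zhang and Lin [ZL26] prove a dimension-dependent lower bound for NorMuon under adaptive nonnegative step sizes. Lower bounds of order $\epsilon^{-4}$ hold for SGD with adaptive steps [DS20] and for general stochastic first-order methods [ACD+23]. To our knowledge, the critical dimension and the rates proved here are new.

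**Learned learning rates.** GALA follows hypergradient descent [BCM+18] and surrogate-loss methods [ZCO19]. Zhang et al. [ZGYU26] show that a particular in-sample feedback can fail, whereas our lower bounds hold for every feedback. Negative step sizes are known to restore convergence in the different setting of gradient descent-ascent [SA25].

## 2 Preliminaries

We minimize $F(x)=\mathbb E_\xi[f(x;\xi)]$ over $\mathbb R^d$ under the basic assumptions of [JKM25].

**Assumption 2.1.** $\nabla F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

**Assumption 2.2.** For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.

We use Adam in the form given in [JKM25]. Let $g_t=\nabla f(x_t;\xi_t)$ with i.i.d. samples, let $m_{-1}=v_{-1}=0$, and set, coordinatewise,

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
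$$
$$
u_t=\frac{m_t}{\sqrt{\delta+v_t}},\qquad x_{t+1}=x_t-\eta_tu_t .
$$

The gradient seen $k$ steps ago has *lag* $k$. Its weights in the buffers $m_t$ and $v_t$ are

$$a_k=(1-\beta_1)\beta_1^k,\qquad b_k=(1-\beta_2)\beta_2^k .$$

A *rule* chooses $\eta_t\ge0$ after seeing $g_t$. It may use any additional gradient evaluations, but it controls nothing except $\eta_t$. A *signed rule* may choose any real $\eta_t$.

Let $T_d(\epsilon)$ be the least $T$ for which some rule ensures

$$\mathbb P\Big(\min_{t\le T}\|\nabla F(x_t)\|\le\epsilon\Big)\ge\tfrac23$$

on every $d$-dimensional instance. Padding an instance with unused coordinates shows that $T_d(\epsilon)$ is nondecreasing in $d$. The *critical dimension* $d^*$ is the largest $d$ for which $T_d(\epsilon)<\infty$ for all $\epsilon>0$.

The quantities $d$, $\beta_1,\beta_2\in[0,1)$ and $\delta,L,\sigma,\Delta>0$ are fixed and known. Implicit constants, and the meaning of "small $\epsilon$", may depend on them. We write $\mathcal S_r$ for the probability simplex in $\mathbb R^r$, $e_j$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector.

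### 2.1 Background: fixed points and semialgebraic functions

The upper bounds use three classical results.

- **Kakutani's theorem** [Kak41]. A set-valued map from a nonempty compact convex subset of $\mathbb R^M$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.
- **Noetherianity** [BCR98, §8.7]. The ring of real-analytic semialgebraic functions on $\mathbb R^M$ is Noetherian. Hence the common zero set of any family of such functions is that of a finite subfamily.
- **Łojasiewicz's inequality** [BCR98, §2.6]. Let $\phi,\chi$ be continuous semialgebraic functions on a closed semialgebraic set, with $\chi=0$ wherever $\phi=0$. Then $|\chi(X)|^{\ell}\le C(1+\|X\|)^{\ell'}|\phi(X)|$ on that set, for some positive constants $C,\ell,\ell'$.

## 3 Learning rate selection by waiting for alignment

A rule can set $\eta_t=0$ and wait while the buffers keep changing. The question is whether a useful direction ever appears.

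Suppose that the gradients at the frozen point take the values $h_1,\dots,h_r$. Encode a history as a word $\omega\in[r]^{\mathbb N}$, where $\omega_k$ names the gradient at lag $k\ge0$. Define

$$
w(\omega)=\sum_{k\ge0}a_ke_{\omega_k},\qquad z(\omega)=\sum_{k\ge0}b_ke_{\omega_k},\qquad U(w,z)=\frac{\sum_jw_jh_j}{\sqrt{\delta+\sum_jz_jh_j^2}} .
$$

Both $w(\omega)$ and $z(\omega)$ lie in $\mathcal S_r$, and Adam's direction is $U(w(\omega),z(\omega))$. Its bias comes from the dependence between the two arguments. With few letters, however, we can hold the second argument fixed and still obtain any desired average for the first.

**Lemma 3.1.** *If $r\le n$, then for every $p\in\mathcal S_r$ there is $z\in\mathcal S_r$ such that*
$$p\in\operatorname{conv}\{w(\omega):z(\omega)=z\}.$$

A positive multiple of the true gradient $\mu$ is a convex combination of at most $d$ sample gradients. So for $d\le n$, Lemma 3.1 gives histories whose directions average to $P\mu$, with $P$ a positive diagonal matrix. One of these directions is positively aligned with $\mu$.

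A signed rule needs only a nonzero alignment. The next lemma supplies one in every dimension, using words of bounded length.

Let $r=d+1$ and $X=(\mu,h_1,\dots,h_r,m,s)\in\mathbb R^{d(r+3)}$. For a nonempty finite word $\omega$, start Adam from the buffers $(m,s^2)$ and feed it the gradients named by $\omega$, largest lag first. Let $\Phi_\omega(X)$ be the inner product of $\mu$ with the final direction.

**Lemma 3.2.** *Let $\beta_1,\beta_2>0$. There are a finite set $\Omega$ of finite words and positive constants $C,\ell,\ell'$ such that, for all $X$ and all $p\in\mathcal S_r$,*
$$|\langle\mu,U(p,p)\rangle|^{\ell}\le C(1+\|X\|)^{\ell'}\max_{\omega\in\Omega}|\Phi_\omega(X)| .$$

The lemmas are proved in Appendices A and B. They lead to the following rule.

> **Algorithm 1: Adam with an alignment test**
>
> **Input:** accuracy $\epsilon$, threshold $\tau$, and $B=\lceil\tau^{-5}\rceil$. Repeat:
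> 1. Use $\eta_t=0$ for $B$ iterations, and let $\hat g$ be the average of their gradients.
> 2. If $\|\hat g\|\le3\epsilon/4$, halt, that is, use $\eta_t=0$ forever.
> 3. Keep $\eta_t=0$ until $\langle\hat g,u_t\rangle>2\tau\|u_t\|$. The signed version tests $|\langle\hat g,u_t\rangle|$ instead.
> 4. At that iteration, use $\eta_t=\langle\hat g,u_t\rangle/(2L\|u_t\|^2)$.

*Remark 3.1.* Step 4 minimizes $-\eta\langle\hat g,u_t\rangle+L\|u_t\|^2\eta^2$, an alignment-plus-curvature surrogate of the kind used by GALA. Algorithm 1 serves to identify what a learning rate can achieve. It is not a practical proposal.

## 4 Convergence analysis and lower bounds

We begin with the guarantee for Algorithm 1, which is proved in Appendix C.

**Theorem 4.1.** *For small $\epsilon$ and a suitable $\tau$, Algorithm 1 halts at a point with $\|\nabla F\|\le\epsilon$, with probability $1-O(\epsilon)$, within*

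1. *$\exp\big(400\,d\,n\log^2(1/\epsilon)\big)$ iterations, if $d\le n$;*
2. *$\epsilon^{-O(1)}$ iterations in the signed version, for every $d$, if $\beta_1,\beta_2>0$.*

For the converse, let each stochastic gradient be $K(e_J-\frac{1-\gamma}{d}\mathbf 1)$, where $J$ is uniform on $[d]$ and $\gamma>0$ is small. The numerator of Adam's direction is positive on the coordinates sampled recently, and those coordinates also have large denominators. When $d$ is large compared with the memory length, no history can even out the denominators.

**Theorem 4.2.** *Let $d\ge3$, and suppose that one of the following holds:*

1. *$d>n_1+n_2-1$;*
2. *$\beta_1=\beta_2$ and $d>n$;*
3. *$\beta_1^2<\beta_2$ and $d>D:=n_2\Big(\dfrac{1-\beta_1}{1-\beta_1/\sqrt{\beta_2}}\Big)^2$.*

*Then there is an instance with convex $L$-smooth sample functions and bounded additive noise on which*
$$\nabla F(x_t)=\nabla F(x_0)\neq0\quad\text{and}\quad\langle\nabla F(x_t),u_t\rangle<0$$
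*for all $t$, all sample sequences, and all nonnegative learning rates.*

*Moreover, let $\beta_1\le\beta_2$, $\beta_2>0$, $d\ge8n_2$ and $\sigma^2\ge8n_2\delta$. Then $T_d(\epsilon)=\infty$ whenever*
$$\epsilon<\min\Big\{\frac{\sigma\sqrt{1-\beta_2}}{24},\ \sqrt{2L\Delta}\Big\}.$$

The proof is in Appendix D. Case 1 uses noise that is small relative to $\sqrt\delta$, while cases 2 and 3 work at every scale $K\le\sigma$. For the default parameters, $D\approx1009.07$, so the failure at $d=1010$ occurs at every noise scale.

Combining Theorems 4.1 and 4.2 gives the threshold.

**Corollary 4.3.** *If $n\ge2$, then $\lfloor n\rfloor\le d^*\le n_1+n_2-1$. If in addition $\beta_1=0$, $\beta_2=0$ or $\beta_1=\beta_2$, then $d^*=\lfloor n\rfloor$.*

*Remark 4.1.* Appendix D also proves three extensions of case 1.

- The failure to converge persists on a strictly convex, coercive objective.
- The unclipped Adam-GALA rule of [JKM25] produces only positive learning rates on that objective, so it fails too.
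- Averaging $M$ independent samples per iteration does not prevent the failure if $d>4M^2(n_1+n_2-1)$.

Below the critical dimension, useful directions exist but may require unlikely histories. If the informative gradients are rare, several of them must arrive close together before Adam points downhill.

**Theorem 4.4.** *Let $d\ge3$ and $\beta_2>0$. As $\epsilon\to0$:*

1. *if $\beta_1\le\beta_2$, then $T_d(\epsilon)=\Omega(\epsilon^{-2d})$;*
2. *if $\beta_1=\beta_2$, then $T_d(\epsilon)\ge\exp(\Omega(\log^2(1/\epsilon)))$.*

*The instances have convex $L$-smooth sample functions and finitely supported additive noise. The bounds hold even if the learning rates depend on $F$ and on all future samples.*

The proof is in Appendix E. In the metric of [JKM25], part 1 says that every rule has worst-case error

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|=\Omega\big(T^{-1/(2d)}\big).$$

Thus the rate $T^{-1/4}$ is already unattainable with three parameters. For $\beta_1=\beta_2$, a choice advocated in [OG25], the results match. For small $\epsilon$ and $d\ge3$,

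$$
T_d(\epsilon)=\begin{cases}\exp\big(\Theta(\log^2(1/\epsilon))\big),& d\le n,\\[2pt] \infty,& d>n.\end{cases}
$$

## 5 Conclusion

The guarantee of [JKM25] cannot be extended to Adam with its usual fixed parameters by any improvement of the surrogate loss or the online learner, as long as the learning rate stays nonnegative. The rate fails from dimension three, and convergence fails near the memory length. Negative learning rates restore convergence, at a polynomial rate.

Some gaps remain. For $0<\beta_1<\beta_2$, we locate $d^*$ only within an interval of length about $n_1$, and for $3\le d\le n$ the complexity lies between $\epsilon^{-2d}$ and a quasi-polynomial. We have not determined the rate for $d=2$. Our exponent for signed rules is not explicit, and we do not know whether they can attain $\epsilon^{-4}$.

# Appendix

## A Proof of Lemma 3.1

The case $r=1$ is trivial, so let $r\ge2$. We first recall a standard covering of the simplex (see [BMS04]). If $r\le1/(1-\beta)$, every $y\in\mathcal S_r$ has a coordinate $y_j\ge1-\beta$. Hence $y=(1-\beta)e_j+\beta y'$ for some $y'\in\mathcal S_r$. Iterating gives $y=\sum_k(1-\beta)\beta^ke_{\omega_k}$ for some word $\omega$.

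If $r\le n_1$, this yields a word with $w(\omega)=p$, and we are done.

Otherwise $r\le n_2$, so $\beta_2>0$, and the set
$$\mathcal W(z)=\operatorname{conv}\{w(\omega):z(\omega)=z\}$$
is nonempty for every $z\in\mathcal S_r$. The graph of $\mathcal W$ is compact. Indeed, $[r]^{\mathbb N}$ is compact, the maps $w(\cdot)$ and $z(\cdot)$ are continuous, and $r$ words suffice in each convex combination by Carathéodory's theorem.

If $z_j=0$, then the letter $j$ does not occur, so $w_j=0$ for every $w\in\mathcal W(z)$. We now use the standard argument that a face-preserving map is onto. Apply Kakutani's theorem on $\mathcal S_r\times\mathcal S_r$ to
$$(z,w)\mapsto\Big(\operatorname*{arg\,max}_{z'\in\mathcal S_r}\langle p-w,z'\rangle\Big)\times\mathcal W(z),$$
and let $(z,w)$ be a fixed point. If $z_j>0$, then $p_j-w_j=\max_i(p_i-w_i)\ge0$. If $z_j=0$, then $p_j-w_j=p_j\ge0$. These differences sum to zero, so $p=w\in\mathcal W(z)$. ∎

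## B Proof of Lemma 3.2

Since $\delta>0$, each $\Phi_\omega$ is analytic and semialgebraic on the whole parameter space. By Noetherianity, a finite set $\Omega$ of words defines the common zero set of all the $\Phi_\omega$. We show that $\langle\mu,U(p,p)\rangle=0$ on this zero set, for every $p\in\mathcal S_r$. Łojasiewicz's inequality on $\mathbb R^{d(r+3)}\times\mathcal S_r$ then gives the lemma.

Fix $X$ in the zero set, and let $\Gamma(w,z)=\langle\mu,U(w,z)\rangle$. Letting the word length tend to infinity shows that $\Gamma(w(\omega),z(\omega))=0$ for every infinite word.

Eliminate the last coordinates using $\sum_jw_j=\sum_jz_j=1$. Then $\Gamma$ is affine in $w\in\mathbb R^d$. It is analytic in $z$ on the convex open set $V\subset\mathbb R^d$ where all radicands are positive. This set contains the simplex and a cube $(-\rho,\rho)^d$.

For each $j\in[d]$, choose a large $k\equiv j\pmod d$. Place the letter $j$ either at lag $k$ alone or at the two lags $k$ and $k+d$. Fill all other lags with the letter $d+1$. These choices do not interfere with one another. So, as a function of the pairs $(w_j,z_j)$, $\Gamma$ vanishes on $Q_1\times\dots\times Q_d$, where
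$$Q_j=\{(a_k,b_k),\ (a_k+a_{k+d},\,b_k+b_{k+d}):\ k\equiv j\ (\mathrm{mod}\ d),\ 2b_k<\rho\}.$$

**Case I: $\beta_1=\beta_2$.** The function $z\mapsto\Gamma(z,z)$ vanishes on a product of sets that accumulate at $0$. The identity theorem, applied one variable at a time, shows that it vanishes on the cube, and hence on $V$.

**Case II: $\beta_1\ne\beta_2$.** Let $\theta=\log\beta_1/\log\beta_2$, which is positive and different from $1$. The two kinds of points $(x,y)\in Q_j$ satisfy $x=c_1y^\theta$ and $x=c_2y^\theta$ respectively, where
$$\frac{c_2}{c_1}=\frac{1+(\beta_2^d)^\theta}{(1+\beta_2^d)^\theta}\ne1 .$$

Suppose that $A_0(y)+xA_1(y)$ vanishes on $Q_j$, with $A_0,A_1$ analytic on $(-\rho,\rho)$. If $A_1\not\equiv0$, then $-A_0(y)/(y^\theta A_1(y))$ has a limit in $[-\infty,\infty]$ as $y\downarrow0$. That limit would equal both $c_1$ and $c_2$. Therefore $A_1\equiv0$, and then $A_0\equiv0$.

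Applying this one pair at a time shows that $\Gamma$ vanishes on $\mathbb R^d\times(-\rho,\rho)^d$, and hence on $\mathbb R^d\times V$.

In both cases $\Gamma(p,p)=0$. ∎

## C Proof of Theorem 4.1

Put $A^2=2L\Delta+\sigma^2$ and $R=\epsilon^{-3}$. Call the buffers *calm* if $\|m\|^2+\|v\|_1\le R^2$. Let
$$\nu=\epsilon^{\alpha+7},\qquad\tau=\epsilon^{\alpha+4},$$
where the constant $\alpha\ge6$ is fixed in Step 2.

In Steps 1–3 the iterate is frozen and the initial buffers are calm. The stochastic gradient $G$ has mean $\mu$, with $\|\mu\|\ge\epsilon/2$ and $\mathbb E\|G\|^2\le A^2$.

**Step 1: a finite alphabet.** Partition the ball of radius $R$ into at most $(3\sqrt dR/\nu)^d$ cells of diameter at most $\nu$. Call a cell *heavy* if $G$ lies in it with probability at least
$$q_0=R^{-2}\big(\nu/(3\sqrt dR)\big)^d\ge\epsilon^{(\alpha+17)d}.$$
The probability that $G$ lies in no heavy cell is at most $(A^2+1)/R^2$.

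Let $\bar\mu$ be the mean of $G$ conditioned on lying in a heavy cell. By Cauchy–Schwarz, $\|\bar\mu-\mu\|=O(1/R)$. Our letters are the conditional means of the individual heavy cells. Each has norm at most $R$ and is within $\nu$ of every point of its cell. Their convex hull contains $\bar\mu$.

Let $P$ be any diagonal matrix with entries in $[(\delta+R^2)^{-1/2},\delta^{-1/2}]$. For small $\epsilon$,
$$
2\langle\mu,P\bar\mu\rangle\ge\langle\mu,P\mu\rangle-\langle\mu-\bar\mu,P(\mu-\bar\mu)\rangle\ge\frac{\epsilon^2}{4\sqrt{\delta+R^2}}-O(\epsilon^6)\ge\frac{\epsilon^5}{5}.\tag{1}
$$
This bound does not depend on $\nu$.

**Step 2: a good word.** For part 1, take the largest $\lambda\ge1$ such that $\lambda\bar\mu$ lies in the convex hull of the letters. This point lies in a supporting hyperplane of the hull. By Carathéodory's theorem, $\lambda\bar\mu=\sum_{j\le r}p_jh_j$ for some $r\le d$ letters and some $p\in\mathcal S_r$.

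By Lemma 3.1, there are words with a common $z$ whose directions have the convex combination $\lambda P\bar\mu$, where $P=\operatorname{diag}(\delta+\sum_jz_jh_j^2)^{-1/2}$. By (1), one of these directions has inner product at least $\epsilon^6$ with $\mu$. Set $\alpha=6$ and $H=\lceil16n\log(1/\epsilon)\rceil$, and keep only the lags $0,\dots,H-1$ of this word.

For part 2, write $\bar\mu=\sum_{j\le d+1}p_jh_j$. By (1), $\langle\mu,U(p,p)\rangle\ge\epsilon^5/10$. Apply Lemma 3.2 with the current buffers, for which $\|X\|=O(R)$. It gives a word $\omega\in\Omega$ with $|\Phi_\omega(X)|\ge\epsilon^\alpha$, where $\alpha=5\ell+3\ell'+6$. Let $H$ be the largest length of a word in $\Omega$.

**Step 3: the word occurs.** With probability at least $q_*=q_0^H$, the next gradients fall into the cells prescribed by the word. The resulting buffers differ from those of Step 2 by $O(\nu)$ in $m$ and $O(R\nu)$ in $v$. In part 1, truncating the word adds errors $O(R\epsilon^{16})$ and $O(R^2\epsilon^{16})$.

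Since $\|m\|\le R$ and $\delta>0$, the direction changes by $O(\epsilon^{\alpha+1})$ in both parts. The actual direction $u$ has $\|u\|\le R/\sqrt\delta$. Hence, for small $\epsilon$,
$$\langle\mu,u\rangle\ge\epsilon^\alpha/2>3\tau\|u\|,\tag{2}$$
with an absolute value on the left in part 2.

**Step 4: the whole run.** Call an estimate *accurate* if $\|\hat g-\nabla F(x)\|\le\tau$. For the analysis, modify the run so that it also halts at the first inaccurate estimate.

Consider a nonzero step, and put $y=|\langle\hat g,u_t\rangle|/\|u_t\|>2\tau$. The step has length $y/(2L)$, and the slope of $F$ along it is at most $-y/2$. By smoothness, $F$ decreases by at least $y^2/(8L)\ge\tau^2/(2L)$. So there are at most $E=2L\Delta/\tau^2+1$ rounds.

By Chebyshev's inequality, an inaccurate estimate occurs with probability at most $E\sigma^2/(B\tau^2)=O(\tau)$. After an accurate estimate, halting implies $\|\nabla F\|\le\epsilon$, and continuing implies $\|\nabla F\|\ge\epsilon/2$.

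Every iterate of the modified run has $F(x_t)\le F(x_0)$, so $\|\nabla F(x_t)\|^2\le2L\Delta$. By Jensen's inequality, $\mathbb E[\|m_t\|^2+\|v_t\|_1]\le2A^2$ for every $t$.

Divide the first $IH$ iterations into $I$ blocks of length $H$. A block that starts before the run halts is of one of three types.

- It starts with buffers that are not calm. The expected number of these is at most $2IA^2/R^2$.
- It starts during an estimate. There are at most $EB$ of these.
- It starts with calm buffers during a wait. By (2), it then contains a nonzero step with conditional probability at least $q_*$. The expected number of these is therefore at most $E/q_*$.

Consequently,
$$\mathbb P(\text{no halt within }IH\text{ iterations})\le\frac{2A^2}{R^2}+\frac{EB+E/q_*}{I}.$$
This is $O(\epsilon)$ for $I=\lceil(EB+E/q_*)/\epsilon\rceil$.

In part 1, $\log(IH)\le23dH\log(1/\epsilon)+O(\log(1/\epsilon))\le400dn\log^2(1/\epsilon)$. In part 2, $H$ is a constant, so $IH\le\epsilon^{-O(1)}$. ∎

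## D Proof of Theorem 4.2

**Step 1: from a distribution to an instance.** Let $G$ be a finitely supported random vector with variance at most $\sigma^2$ and mean $\mu$, where $0<\|\mu\|^2\le2L\Delta$. Set $x_0=0$ and
$$
F(x)=\phi\Big(\frac{\langle\mu,x\rangle}{\|\mu\|}\Big),\qquad\phi'(s)=\operatorname{clip}_{[-\|\mu\|,\|\mu\|]}(Ls+\|\mu\|),\qquad f(x;G)=F(x)+\langle G-\mu,x\rangle .
$$
Every sample function is convex and $L$-smooth, and the initial gap is $\|\mu\|^2/(2L)$. On the half-space $\langle\mu,x\rangle\ge0$, the stochastic gradient is exactly $G$.

Let $u_t$ now denote Adam's directions on i.i.d. copies of $G$. Induction on $t$ shows that, for all nonnegative learning rates,
$$
\langle\mu,u_t\rangle\le0\ \text{ for all }t<T\quad\Longrightarrow\quad\nabla F(x_t)=\mu\ \text{ for all }t\le T.\tag{3}
$$
The condition on the left does not involve the learning rates.

**Step 2: a family of distributions.** We include a parameter $q\in(0,1]$ for use in Appendix E. Let $J=0$ with probability $1-q$, and let $J$ otherwise be uniform on $[d]$. A sample with $J\neq0$ is a *spike*. For $K>0$ and $\gamma\in[0,1)$, put $\pi=(1-\gamma)/d$ and $\kappa=\gamma q/(2d)$, and let
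$$
G=\begin{cases}K(e_J-\pi\mathbf 1),&J\ne0,\\-K\kappa\mathbf 1,&J=0,\end{cases}\qquad\text{so that}\qquad\mu=\frac{K\gamma q(1+q)}{2d}\mathbf 1.\tag{4}
$$

Fix $t$. For $0\le i\le d$, let $w_i$ and $z_i$ be the sums of $a_k$ and of $b_k$ over the lags $k\le t$ with $J_{t-k}=i$. Let $\Lambda$ be the set of spike lags, and put $W=\sum_{i\ge1}w_i$ and $Z=\sum_{i\ge1}z_i$. Then
$$
m_{t,i}=K(w_i-\pi W-\kappa w_0),\qquad\delta+v_{t,i}=K^2(1-2\pi)(c+z_i),
$$
where
$$c=\frac{\delta/K^2+\pi^2Z+\kappa^2z_0}{1-2\pi}.$$
Here $1-2\pi\ge1/3$, because $d\ge3$.

Let $\psi(y)=(c+y)^{-1/2}$, which is decreasing and convex. Put $Y=\sqrt{1-2\pi}\,\langle\mathbf 1,u_t\rangle$. Then
$$
Y=\sum_{i=1}^dw_i\psi(z_i)-\Big((1-\gamma)W+\frac{\gamma qw_0}2\Big)\frac1d\sum_{i=1}^d\psi(z_i).\tag{5}
$$
A spike of type $i$ at lag $k$ forces $z_i\ge b_k$. Together with Jensen's inequality, this gives
$$
Y\le\sum_{k\in\Lambda}a_k\psi(b_k)-\Big((1-\gamma)W+\frac{\gamma qw_0}2\Big)\psi(Z/d).\tag{6}
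$$
Finally, $s\mapsto\psi(s^{-2})=s/\sqrt{1+cs^2}$ is concave on $s>0$. So if $\beta_2>0$, any probability weights $\lambda_k$ satisfy
$$
\sum_k\lambda_k\psi(b_k)\le\psi\Big(\big(\textstyle\sum_k\lambda_kb_k^{-1/2}\big)^{-2}\Big).\tag{7}
$$

**Step 3: the three cases.** Take $q=1$ and $K\le\sigma$. Then $w_0=z_0=0$, $\|G-\mu\|\le K$ and $\|\mu\|=K\gamma/\sqrt d$. Uniformly in $t$ and $\gamma$,
$$\delta/K^2\le c\le3\delta/K^2+1 .$$
The sequence $\psi(b_k)$ is nondecreasing and $Z\le1$, so (6) gives
$$
Y/W\le\sum_{k\ge0}a_k\psi(b_k)-(1-\gamma)\psi(1/d).\tag{8}
$$
By (3), it suffices to show that $Y<0$ on all histories once $\gamma$ is small.

*Case 1.* Let $N=n_1+n_2-1$, so that $\sum_ka_kb_k=1/N$. Put $\theta=1/N-1/d>0$. For $y\ge0$ we have $1-y/2\le(1+y)^{-1/2}\le1-y/2+y^2$. Hence (8) yields
$$\sqrt c\,Y/W\le\gamma-\frac{\theta}{2c}+\frac1{c^2}.$$
Choose $K$ with $\delta/K^2\ge4/\theta$. The right side is then at most $\gamma-\theta/(4c)$, which is uniformly negative for small $\gamma$.

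*Case 2.* Now $w=z$, and (5) becomes
$$Y=\sum_i(w_i-W/d)\big(\psi(w_i)-\psi(W/d)\big)+\frac{\gamma W}d\sum_i\psi(w_i).$$
Every term of the first sum is nonpositive, and $w_{J_t}-W/d\ge1/n-1/d>0$. By the mean value theorem,
$$Y\le-\frac{(1/n-1/d)^2}{2(c+1)^{3/2}}+\frac{\gamma}{\sqrt c},$$
which is uniformly negative for small $\gamma$.

*Case 3.* We have $\sum_ka_kb_k^{-1/2}=\sqrt D$. By (7) and (8), $Y<0$ whenever
$$(1-\gamma)^2>\frac{c+1/d}{c+1/D}.\tag{9}$$
Since $c$ is bounded and $d>D$, this holds for small $\gamma$.

**Step 4: the explicit error floor.** If $\beta_1\le\beta_2$, then $D\le n_2(1+\sqrt{\beta_1})^2\le4n_2$. By padding, we may take $d=\lceil8n_2\rceil\le9n_2$. With $K=\sigma$,
$$c\le\frac43\Big(\frac1{8n_2}+\frac1{64n_2}\Big)\le\frac1{4n_2}.$$
The right side of (9) is therefore at most $3/4$, and every $\gamma\le1/8$ works. So $\|\mu\|$ can take any positive value up to $\sigma/(24\sqrt{n_2})$, subject to $\|\mu\|^2\le2L\Delta$. ∎

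### D.1 Proof of Remark 4.1

Take $\gamma=0$ in Case 1. Since $W\ge a_0$, we have $\langle\mathbf 1,u_t\rangle\le-c_0$ on all histories, for some constant $c_0>0$. Also $u_{t,J_t}>0$, because $a_0>1/d$. Hence
$$\langle u_t,g_t\rangle=K\big(u_{t,J_t}-\langle\mathbf 1,u_t\rangle/d\big)\ge Kc_0/d .$$

Now add this mean-zero noise to the gradient of $F(x)=\lambda\sum_i\sqrt{1+(x_i+1)^2}$. Every gradient, and so every direction, changes by $O(\lambda)$. For small $\lambda$, the assumptions hold and both inner products keep their signs.

Starting from $x_0=0$, we therefore always have $\langle\mathbf 1,x_t\rangle\ge0$. Some coordinate of $x_t$ is then nonnegative, so $\|\nabla F(x_t)\|\ge\lambda/\sqrt2$. The Adam-GALA learning rate is a ratio with numerator $\sum_s\langle u_s,g_s\rangle>0$ and a nonnegative denominator, so it is positive whenever it is defined.

For mini-batches, each noise vector is $K(y-\mathbf 1/d)$, where $y\in\mathcal S_d$ has all its nonzero entries at least $1/M$. Feed Adam this noise alone. Then $\langle\mathbf 1,m_t\rangle=0$, and as $K\to0$,
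$$\langle\mathbf 1,u_t\rangle=-\tfrac12\delta^{-3/2}\langle m_t,v_t\rangle+O(K^5).$$
We have $\|v_t\|_1\le K^2$. Also $v_{t,i}\ge K^2b_k/(4M^2)$ for every coordinate $i$ sampled at lag $k$. Since $\sum_{k\le t}a_kb_k\ge W/N$,
$$\langle m_t,v_t\rangle\ge K^3W\Big(\frac1{4M^2N}-\frac1d\Big).$$
So $\langle\mathbf 1,u_t\rangle$ is uniformly negative for small $K$, and the same perturbation argument applies. ∎

## E Proof of Theorem 4.4

In both parts, spikes occur independently with probability $q$. Consider the event that some $H$ consecutive iterations among the first $T$ contain at least $j$ spikes. By a union bound, its probability is at most
$$TH^{j-1}q^j.\tag{10}$$
For suitable $H$ and $j$, we show that the condition in (3) holds outside this event.

### E.1 Proof of part 1

Use the distribution (4) with $K^2=\sigma^2/(2q)$, so that $\mathbb E\|G\|^2\le2qK^2=\sigma^2$. Choose a constant $H$ with
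$$\sqrt{d-1}+\frac{\beta_2^{H/2}}{1-\sqrt{\beta_2}}\le\sqrt{d-1/2}.$$
Define constants $C_0$ and $\gamma$, independent of $q$, by
$$C_0=1+9n_2\Big(\frac{2\delta}{\sigma^2}+1\Big),\qquad(1-\gamma)^2=\frac{C_0+1/d}{C_0+1/(d-1/2)}.$$

Suppose that no $H$ consecutive iterations contain $d$ spikes, and fix $t<T$. If $W=0$, then (6) gives $Y\le0$. Assume that $W>0$, and let $k_0=\min\Lambda$.

At most $d-1$ spike lags lie in $[k_0,k_0+H)$. Apply Cauchy–Schwarz to these, and bound the older ones by a geometric series using $b_{k_0}\le Z$. This gives
$$\sum_{k\in\Lambda}\sqrt{b_k}\le\sqrt{(d-1/2)Z}.$$

The ratio $a_k/b_k$ is nonincreasing, while $\psi(b_k)$ is nondecreasing. Chebyshev's sum inequality and then (7) give
$$\sum_{k\in\Lambda}\frac{a_k}W\psi(b_k)\le\sum_{k\in\Lambda}\frac{b_k}Z\psi(b_k)\le\psi\Big(\frac Z{d-1/2}\Big).$$
Substituting into (6),
$$Y\le W\psi\Big(\frac Z{d-1/2}\Big)-\Big((1-\gamma)W+\frac{\gamma qw_0}2\Big)\psi\Big(\frac Zd\Big).$$

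**Case I: $W\le qw_0/2$.** The coefficient of $\psi(Z/d)$ is at least $W$, so $Y\le0$.

**Case II: $W>qw_0/2$.** Since $W+w_0\ge1/n_1$, we have $W\ge q/(3n_1)$. Since $b_k\ge(n_1/n_2)a_k$, it follows that $Z\ge q/(3n_2)$. Using $\delta/K^2=2q\delta/\sigma^2$ and $\kappa^2\le q$, we obtain $c/Z\le C_0$. By the choice of $\gamma$,
$$\psi\Big(\frac Z{d-1/2}\Big)\le(1-\gamma)\psi\Big(\frac Zd\Big),$$
and again $Y\le0$.

Finally, set $q=9d\epsilon^2/(\sigma\gamma)^2$. Then $\|\mu\|=(1+q)\sigma\gamma\sqrt{q/(8d)}$ exceeds $\epsilon$ and is $O(\epsilon)$, so the instance is admissible for small $\epsilon$. By (3) and (10),
$$T_d(\epsilon)\ge\tfrac23H^{1-d}q^{-d}=\Omega(\epsilon^{-2d}).\qquad∎$$

### E.2 Proof of part 2

By padding, take $d=3$, and write $\beta=\beta_1=\beta_2$. We build a distribution for which descent requires the spike types to occur in a precise proportion. We choose this proportion so that few spikes cannot produce it.

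Let $H$ be a large integer, and set
$$q=\beta^H,\qquad\zeta=n\beta^H,\qquad C_1=1+5n\Big(\frac{10\delta}{\sigma^2}+1\Big),\qquad\gamma=\frac{\zeta^2}{11C_1}.$$
We keep the notation $w_i,W,\Lambda$ of Appendix D.

**Step 1: a proportion that is hard to approximate.** Fix $\theta\in(0,1)$ with $(2e/\theta)^\theta\le\beta^{-1/2}$, and let $r=\lfloor\theta H\rfloor$. Consider all ratios
$$\frac{\sum_{k\in I'}\beta^k}{\sum_{k\in I}\beta^k},\qquad I'\subseteq I\subseteq\{0,\dots,H-1\},\quad1\le|I|\le r.$$
There are at most $(2eH/r)^r\le\beta^{-H/2}$ of them. Their $2\zeta$-neighborhoods have total length at most $4n\beta^{H/2}$, which is below $1/12$ for large $H$. So we can choose $\pi_1\in[1/4,1/3]$ at distance at least $2\zeta$ from all of them.

Suppose that $W>0$ and that no $H$ consecutive iterations contain more than $r$ spikes. Let $k_0=\min\Lambda$. Among the spikes with lags in $[k_0,k_0+H)$, the weighted share of type 1 is one of the ratios above. The older spikes have total weight at most $\beta^{k_0+H}\le\zeta W$. Therefore
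$$|w_1-\pi_1W|\ge\zeta W.\tag{11}$$

**Step 2: the distribution.** Let $\pi_2=\pi_3=(1-\gamma-\pi_1)/2$. For large $H$, all $\pi_i$ lie in $[1/4,3/8]$. Put
$$s_i=\sqrt{\pi_i(1-\pi_i)},\qquad K^2=\frac{\sigma^2}{10q},\qquad\kappa=\frac{q\gamma}{2(1-q)\|s\|_1}.$$
With probability $1-q$, let $J=0$ and $G=-K\kappa\mathbf 1$. For $j\in\{1,2,3\}$, let
$$\mathbb P(J=j)=q\Big(\pi_j+\frac{\gamma s_j^2}{2\|s\|^2}+\frac{\gamma s_j}{2\|s\|_1}\Big),\qquad G_i=K\,\frac{\mathbb 1[J=i]-\pi_i}{s_i}.$$
These three probabilities sum to $q$, and the mean of $G$ is
$$\mu=\frac{Kq\gamma}{2\|s\|^2}\,s,\qquad\|\mu\|=\Theta(\beta^{5H/2}).$$

On a spike,
$$\frac{G_i^2}{K^2}=1+\lambda_i\big(\mathbb 1[J=i]-\pi_i\big)\in[1/3,3],\qquad\text{where }\lambda_i=\frac{1-2\pi_i}{s_i^2}\ge1.$$
In particular, $\mathbb E\|G\|^2\le K^2(9q+3\kappa^2)\le\sigma^2$ for large $H$.

**Step 3: no descent.** Let $y_i=w_i-\pi_iW$, so that $\sum_iy_i=\gamma W$. Let $c=\delta/K^2+W+\kappa^2w_0$. Both buffers use the same weights, so
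$$s_im_{t,i}=K(y_i-\kappa s_iw_0),\qquad\delta+v_{t,i}=K^2(c+\lambda_iy_i),\qquad c+\lambda_iy_i\in[c/3,3c].$$

The derivative of $x^{-1/2}$ is at most $-1/11$ on $[1/3,3]$. By the mean value theorem,
$$y_i(1+\lambda_iy_i/c)^{-1/2}\le y_i-\frac{y_i^2}{11c}.$$
Summing over $i$ and using $\kappa\|s\|_1/\sqrt3\ge q\gamma/4$, we obtain
$$\sqrt c\,\langle s,u_t\rangle\le\gamma W-\frac{y_1^2}{11c}-\frac{\gamma qw_0}4.$$

If $W\le qw_0/4$, the right side is nonpositive. Otherwise, $W+w_0\ge1/n$ gives $W\ge q/(5n)$, and hence $c\le C_1W$. Then (11) yields
$$\frac{y_1^2}{11c}\ge\frac{\zeta^2W}{11C_1}=\gamma W,$$
and the right side is again nonpositive.

**Step 4: counting iterations.** By (3) and (10), the probability that $\nabla F(x_t)\ne\mu$ for some $t\le T$ is at most
$$T(Hq)^{r+1}\le T\beta^{\theta H^2/2}$$
for large $H$. Since $\|\mu\|=\Theta(\beta^{5H/2})$, for small $\epsilon$ we can choose $H=\Theta(\log(1/\epsilon))$ with $\epsilon<\|\mu\|\le\sqrt{2L\Delta}$. It follows that
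$$T_d(\epsilon)\ge\tfrac23\beta^{-\theta H^2/2}=\exp\big(\Omega(\log^2(1/\epsilon))\big).\qquad∎$$
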